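# THE COST OF POSITIVE SEMI-DEFINITENESS IN NESTED SIMULATION OF PORTFOLIO COVARIANCE MATRICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two inner samples per scenario give an unbiased estimator of the covariance matrix of $K$ derivative returns, but the estimate need not be positive semi-definite (PSD). We determine the simulation budget that a PSD estimate requires. The goal is to report the variance of each portfolio with root mean squared error at most $\varepsilon$ times the variance of its payoff. In the worst case over Gaussian models, and allowing any adaptive allocation of samples, the optimal budget has order $\varepsilon^{-2}+\min\{K/\varepsilon,\varepsilon^{-3}\}$. Without the PSD requirement it has order $\varepsilon^{-2}$. As $\varepsilon\to0$ with $K\varepsilon^2\to\infty$, the optimal budget is $(2+o(1))\varepsilon^{-3}$, which uncorrected nested simulation attains. The same order holds, up to a squared logarithm, for non-Gaussian models with finite outer and bounded inner fourth moments, when errors are scaled by these moments.

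## 1 INTRODUCTION

The mean-variance model of Markowitz (1952) takes a covariance matrix as its input. For derivative securities, the returns at the risk horizon are conditional expectations, and this matrix is estimated by nested simulation. The estimate should be positive semi-definite (PSD). Otherwise some portfolios are assigned negative variance, and the objective is not concave.

Gordy and Juneja (2010) showed that standard nested simulation needs a budget of order $\varepsilon^{-3}$ for accuracy $\varepsilon$. Sun et al. (2011) reduced this to $\varepsilon^{-2}$ for the variance of a conditional expectation by subtracting the inner noise. Goda (2017) reached the same rate with non-nested estimators, and Zhang and Chen (2026) compared these methods with jackknife corrections. Wang et al. (2023) built a covariance estimator from two inner samples per scenario and used it for portfolio optimization. They proved unbiasedness and a central limit theorem for the raw estimator. Their implementation then replaces it by a PSD matrix, and their analysis does not cover this step.

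For one variance, truncation at zero never increases the error. The matrix problem has long been studied in random effects models. LaMotte (1973) showed that nonnegative quadratic unbiased estimators of variance components rarely exist. Amemiya (1985) and Srivastava and Kubokawa (1999) constructed PSD estimators for a given design. In a related time series problem, Barndorff-Nielsen et al. (2011) accepted a slower rate to obtain a PSD kernel estimator. Lower bounds against adaptive allocation of inner samples are known for scalar targets (Lee and Valiant 2021; Nguyen 2027). To our knowledge, the budget required by an arbitrary PSD estimator under an arbitrary allocation has not been determined.

We determine it in this paper. Table 1 gives the orders for Gaussian models, with accuracy required of each portfolio separately.

Table 1: Worst-case budget for accuracy $\varepsilon$ in Gaussian models with $K$ assets, for small $\varepsilon$.

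| Estimator | Inner sample sizes | Order of the optimal budget |
|---|---|---|
| unrestricted | two, or arbitrary | $\varepsilon^{-2}$ |
| PSD | two | $K\varepsilon^{-2}$ |
| PSD | best common size | $\min\{\sqrt K\,\varepsilon^{-2},\ \varepsilon^{-3}\}$ |
| PSD | arbitrary and adaptive | $\varepsilon^{-2}+\min\{K\varepsilon^{-1},\ \varepsilon^{-3}\}$ |

The last row is the main result. At $K=1/\varepsilon$, every PSD repair of the estimator of Wang et al. (2023) needs a budget of order $\varepsilon^{-3}$, while a different design needs only $\varepsilon^{-2}$. For $K\gg\varepsilon^{-2}$, no PSD procedure improves on standard nested simulation in the worst case, even in the leading constant. The lower bound comes from a market with a single derivative security. A distribution-free procedure matches it up to a squared logarithm under fourth-moment conditions.

Section 2 defines the sampling model and the accuracy criterion. Section 3 gives the lower bounds, and Section 4 the matching estimators. Section 5 evaluates the bounds numerically, and Section 6 concludes. The proofs are collected in the appendix.

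## 2 PROBLEM FORMULATION

Let $X$ be the risk factors at the horizon, and let $Y\in\mathbb R^K$ be the discounted returns at maturity. Write
$$r(X)=\mathrm E[Y|X],\qquad \xi=Y-r(X),\qquad \mu=\mathrm E[Y],\qquad \Sigma=\mathrm{Cov}(r(X)),\qquad \Gamma=\mathrm{Cov}(\xi).$$
A portfolio $z\in\mathbb R^K$ has variance $z^\top\Sigma z$ at the horizon. We measure errors on the scale
$$v(z)=\Big(\tfrac13\mathrm E\big[(z^\top(r(X)-\mu))^4\big]\Big)^{1/2}+\operatorname*{ess\,sup}\Big(\tfrac13\mathrm E\big[(z^\top\xi)^4\,\big|\,X\big]\Big)^{1/2}.$$

Let $\mathscr P_K$ be the class of models in which $v$ is finite. It contains all models with bounded payoffs. Let $\mathscr G_K\subset\mathscr P_K$ be the class in which $r(X)$ is Gaussian and $\xi$ is Gaussian and independent of $X$, with singular covariances allowed. On $\mathscr G_K$ we have $v(z)=\mathrm{Var}(z^\top Y)$.

A *procedure with budget $N$* takes $N$ steps. At each step it draws a new scenario or returns to an earlier one. It then observes that scenario's $X$ and one fresh sample of $Y$ given $X$. Its choices may be randomized and may depend on everything observed so far. It outputs a symmetric matrix $\hat\Sigma$, and we call it a *PSD procedure* if always $\hat\Sigma\succeq0$.

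Write $\|\cdot\|_q$ for the $L^q$ norm and $|\cdot|$ for the Euclidean norm. A procedure is *$\varepsilon$-accurate* on a class $\mathscr C$ if, in every model of $\mathscr C$,
$$\big\|z^\top(\hat\Sigma-\Sigma)z\big\|_2\le\varepsilon\,v(z)\qquad\text{for every }z\in\mathbb R^K.\tag{1}$$
The portfolio in (1) does not depend on the data, and the procedure is not told which portfolio will be evaluated. Let $N_+(\varepsilon,\mathscr C)$ be the least budget of an $\varepsilon$-accurate PSD procedure. The constants $C$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, are universal.

Two known estimators serve as benchmarks on $\mathscr P_K$.

- The symmetrized estimator of Wang et al. (2023) assigns to $z$ the sample covariance of $n$ pairs $(z^\top Y,z^\top Y')$, where $Y$ and $Y'$ share a scenario. It is unbiased with variance $O(v(z)^2/n)$. It therefore satisfies (1) with budget $O(\varepsilon^{-2})$ for every $K$, but it need not be PSD.
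- The standard nested estimator is the sample covariance of $n$ scenario averages, each of $m$ inner samples. It is PSD, with bias $z^\top\Gamma z/m$ and variance $O(v(z)^2/n)$. Hence $N_+(\varepsilon,\mathscr P_K)\lesssim\varepsilon^{-3}$ for $\varepsilon\le1$.

## 3 LOWER BOUNDS

### 3.1 A Market with One Derivative Security

Let $d=K-1\ge1$. For $b\in\mathbb R^d$, consider the model
$$X\sim N(0,I_d),\qquad Y=(X,\ b^\top X+\zeta),\qquad \zeta\sim N(0,1)\text{ independent of }X.\tag{2}$$
The first $d$ assets are primary assets, observed without inner noise. The last is a derivative with deltas $b$. The procedure may know everything about the model except $b$, so regression methods are covered. The following bound is proved in Section A.2.

**Theorem 1** *Let $0<\varepsilon<1$. If a PSD procedure with budget $N$ is $\varepsilon$-accurate in model (2) for every $b$, then*
$$N\left(1+\sqrt{\frac{2\log N}{d}}\right)^2\ \ge\ \frac{(1-\varepsilon)^3}{\varepsilon^3/2+\varepsilon(1+\varepsilon)^2/d}.\tag{3}$$

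The obstacle is the delta-hedged portfolio $(-b,1)$, whose variance at the horizon is zero. Let $S$ be the block of $\hat\Sigma$ for the primary assets. On average, a PSD matrix charges the hedge at least the remaining uncertainty about $b$, measured by $S$. This charge is small only if $S$ concentrates on the directions in which $b$ has been learned well. But a concentrated $S$ misstates the variances of portfolios of primary assets.

### 3.2 Equal Inner Sample Sizes

Designs with a common inner sample size lose more. Section A.3 proves the next result.

**Proposition 1** *Suppose that $n\ge2$ scenarios receive $m\ge2$ inner samples each. The best accuracy of a PSD estimator on $\mathscr G_K$ is of order*
$$\frac1{\sqrt n}+\frac1m\min\Big\{1,\sqrt{K/n}\Big\}.$$

Taking $m=2$ gives the second row of Table 1, which applies to every PSD repair of the two-sample estimator. For general $m$, accuracy $\varepsilon$ requires $n\gtrsim\varepsilon^{-2}$, together with $m\gtrsim1/\varepsilon$ or $m\sqrt n\gtrsim\sqrt K/\varepsilon$. The choice $n\asymp\varepsilon^{-2}$ and $m\asymp\min\{\sqrt K,1/\varepsilon\}$ is therefore optimal, which gives the third row.

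## 4 OPTIMAL POSITIVE SEMI-DEFINITE ESTIMATORS

The following theorem shows that Theorem 1 is sharp. It is derived in Section A.6 from the two constructions of this section.

**Theorem 2** *Let $K\ge1$ and $0<\varepsilon\le1/10$, and put $\bar K=\min\{K,\varepsilon^{-2}\}$.*

*(a) $N_+(\varepsilon,\mathscr G_K)\asymp\varepsilon^{-2}+\bar K/\varepsilon$.*

*(b) If $\varepsilon\to0$ and $K\varepsilon^2\to\infty$, then $\varepsilon^3N_+(\varepsilon,\mathscr G_K)\to2$. The standard nested estimator attains this limit.*

*(c) For general models,*
$$\varepsilon^{-2}+\frac{\bar K}{\varepsilon}\ \lesssim\ N_+(\varepsilon,\mathscr P_K)\ \lesssim\ \varepsilon^{-2}+\frac{\bar K}{\varepsilon}\log^2\frac{e}{\bar K\varepsilon^2}.$$

In both constructions we assume that $K\le\varepsilon^{-2}$ and $\varepsilon\le1/10$. We also arrange that $\mu=0$. To do so, treat two independent scenarios as one, and take the difference of their outputs divided by $\sqrt2$. This doubles the cost and preserves $\Sigma$, $\Gamma$ and Gaussianity. It multiplies $v$ by at most $\sqrt2$.

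### 4.1 Gaussian Models

Two groups of scenarios suffice: many with two inner samples each, and a few with about $1/\varepsilon$ each. For a large universal constant $c_0$, set
$$m=\lceil1/\varepsilon\rceil,\qquad k=\max\{K,m\},\qquad n_1=\lceil c_0\varepsilon^{-2}\rceil,\qquad n_2=\lceil c_0k\rceil\le n_1.$$
Let $\bar Y$ denote an average of $m$ inner samples. Put $T=\mathrm{Cov}(Y)=\Sigma+\Gamma$ and $M=\mathrm{Cov}(\bar Y)=\Sigma+\Gamma/m$. The procedure estimates $M$.

1. **Pilot.** Let $\hat T$ and $\hat M$ be averages of $n_2$ independent copies of $YY^\top$ and $\bar Y\bar Y^\top$, respectively. Almost surely, both have the common range of $T$ and $M$, which contains all the data. Restrict to this range, and choose linear coordinates in which $\hat T=I$ and $\hat M=\Lambda=\mathrm{diag}(\lambda_i)$.
2. **Shallow sample.** Draw $n_1$ new scenarios with two inner samples $Y,Y'$ each. Let $S_\pm$ be the average outer product of $(Y\pm Y')/2$, and put $A=S_+-(1-2/m)S_-$.
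3. **Deep sample.** Let $S$ be the average of $n_2$ new copies of $\bar Y\bar Y^\top$.
4. **Merge.** Set $\tilde M_{ij}=A_{ij}$ if $\lambda_i\lambda_j\ge n_2/n_1$, and $\tilde M_{ij}=S_{ij}$ otherwise. If $0\preceq\tilde M\preceq3\Lambda$, output $\tilde M$ in the original coordinates. Otherwise output $0$.

Section A.4 establishes the following guarantee.

**Proposition 2** *This PSD procedure is $C\varepsilon$-accurate on $\mathscr G_K$ and has budget $O(\varepsilon^{-2}+K/\varepsilon)$.*

### 4.2 General Models

Without Gaussianity, a small random set of scenarios can miss rare events. We therefore start with many scenarios and discard them gradually. The scheme combines the multilevel idea of Giles (2008) with thinning by balanced signs, as in Dwivedi and Mackey (2024). The signs come from the Gram–Schmidt walk, through the following consequence of the subgaussian bound of Bansal et al. (2019).

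**(GS)** *Given vectors $g_j$ of norm at most one, one can sample in polynomial time signs $\sigma_j\in\{\pm1\}$ such that $\mathrm E\langle\sum_j\sigma_jg_j,h\rangle^2\le C|h|^2$ for every $h$.*

Let $n_0=\lceil4\varepsilon^{-2}\rceil$ and $n_{\ell+1}=n_\ell-\lfloor n_\ell/4\rfloor$. Let $L$ be the first index with $n_L<4K$, and put
$$p_\ell=LK/\varepsilon+n_0^{3/4}n_\ell^{1/4},\qquad 0\le\ell\le L.$$

The procedure maintains a PSD matrix $Q$ and a list of scenarios $X_i$ with weights $w_i>0$ and offsets $f_i\in\mathbb R^K$. It starts with $Q=0$ and $n_0$ independent scenarios, with $w_i=1/n_0$ and $f_i=0$.

Let $R$ be the unobserved matrix with rows $\sqrt{w_i}\,(r(X_i)-f_i)^\top$. A *reading* of $R$ in round $\ell$ replaces each $r(X_i)$ by an average of $\lceil p_\ell w_i\rceil$ fresh inner samples. Round $\ell=0,\dots,L-1$ starts with $n=n_\ell$ scenarios and has three steps.

1. **Regress.** Take two readings $A$ and $B$. Let $P$ be the orthogonal projection onto the column space of $A$, and let $F=PB$, with rows $F_i^\top$. Add $F^\top F$ to $Q$, and add $F_i/\sqrt{w_i}$ to $f_i$. Thus $R$ becomes $R-F$.
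2. **Pair.** Take a reading $D$ of the new $R$. Let $u_i^\top$ be the rows of a matrix whose columns are an orthonormal basis of the column space of $D$. Put $W=\sum_iw_i$. Since $\sum_i|u_i|^2\le K$, at least $n/2$ indices satisfy both $|u_i|^2\le4K/n$ and $w_i\le4W/n$. Take $2\lfloor n/4\rfloor$ of them, sort them by weight, and form consecutive pairs $(i_j,i_j')$.
3. **Thin.** With $e_j$ the $j$th coordinate vector and the Frobenius norm on matrices, apply (GS) to
$$g_j=\frac1{\sqrt2}\Big(e_j,\ \frac n{8K}\big(u_{i_j}u_{i_j}^\top-u_{i'_j}u_{i'_j}^\top\big)\Big).$$
Set $s_{i_j}=\sigma_j$, $s_{i_j'}=-\sigma_j$, and $s_i=0$ for unpaired indices. Replace $w_i$ by $(1+s_i)w_i$, and delete the scenarios of weight zero.

The output is the final $Q$. The device of appending $e_j$ to the vectors being balanced is taken from Harshaw et al. (2024). The next result is proved in Section A.5.

**Proposition 3** *This PSD procedure is $C\varepsilon$-accurate on $\mathscr P_K$ and has budget $O(\varepsilon^{-2}+L^2K/\varepsilon)$, where $L\lesssim\log(e/(K\varepsilon^2))$. Moreover, in any model with finite moments of order $q\ge4$,*
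$$\big\|z^\top(Q-\Sigma)z\big\|_2\lesssim\varepsilon^{1-4/q}\,\big\|z^\top(Y-\mu)\big\|_q^2.$$

The last bound covers call options under geometric Brownian motion. Their inner variance is unbounded, but $q$ may be taken arbitrarily large.

## 5 NUMERICAL ILLUSTRATION

Table 2 evaluates the explicit formulas for $\mathscr G_K$; no simulation is involved. With $n$ scenarios, the raw two-sample estimator has variance at most $2v(z)^2/(n-1)$, so a budget of $2(\lceil2\varepsilon^{-2}\rceil+1)$ suffices. The lower bound is (3). The last column is the budget (9) of Section A.6.

Table 2: Budgets for accuracy $\varepsilon$.

| $\varepsilon$ | $K-1$ | raw two-sample estimator | every PSD procedure | standard nested estimator |
|---|---|---|---|---|
| 0.05 | 2,000 | 1,602 | more than 7,900 | 16,821 |
| 0.01 | 2,000 | 40,002 | more than 140,000 | 2,020,101 |
| 0.01 | 20,000 | 40,002 | more than 890,000 | 2,020,101 |

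## 6 CONCLUSIONS

In the worst case over Gaussian models, a PSD estimator can keep the canonical budget $\varepsilon^{-2}$ exactly when $K=O(1/\varepsilon)$. When $K\varepsilon^2\to\infty$, the PSD requirement removes the whole worst-case gain from bias correction. The same orders hold on $\mathscr P_K$ up to a squared logarithm, and we do not know whether that factor is needed.

The lower bounds concern the variances reported by one matrix for all portfolios. They do not bound the utility lost by an optimizer that knows its feasible set, and they do not exclude gains from further structure, such as a few smooth risk factors.

## A APPENDIX

### A.1 Gaussian Concentration

Let $S$ be the average outer product of $n$ independent $N(0,V)$ vectors in dimension at most $K$. We use three standard facts; see Vershynin (2018), Theorem 6.2.1, Theorem 4.6.1 and Section 4.4.

**(F1)** Let $B$ be symmetric and $\kappa=\|V^{1/2}BV^{1/2}\|_F$. Then $\mathrm{tr}((S-V)B)$ has variance $2\kappa^2/n$. For $0<t\le n$, its absolute value exceeds $C\kappa\sqrt{t/n}$ with probability at most $2e^{-t}$. The number $\kappa$ is nondecreasing in $V$ for the order $\preceq$.

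**(F2)** Let $\delta\ge0$ be the least number with $(1-\delta)V\preceq S\preceq(1+\delta)V$. For $t>0$, with probability at least $1-2e^{-t}$, we have $\delta\le C\big(\sqrt{(K+t)/n}+(K+t)/n\big)$.

**(F3)** There is a set of at most $9^K$ unit vectors $x$ such that $\|B\|_{\rm op}\le2\max_x|x^\top Bx|$ for every symmetric $B$.

### A.2 Proof of Theorem 1

Give $b$ the prior $N(0,\delta^{-1}I_d)$, where $\delta>0$. All expectations below include this prior. Let $x_t$ be the scenario used at step $t$, and let $\mathcal F$ be generated by the observations and the procedure's random seed.

The sampling rule and the law of $X$ do not involve $b$. The likelihood is therefore proportional to $\prod_t\exp\{-(y_t-b^\top x_t)^2/2\}$, where $y_t$ is the last coordinate of the $t$th output. Hence the posterior of $b$ is Gaussian with covariance $H^{-1}$, where
$$H=\delta I+\sum_{t=1}^Nx_tx_t^\top.$$
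Each $x_t$ is one of $N$ independent standard Gaussian vectors, which may be drawn in advance. The expected maximum of $N$ chi-squared variables with $d$ degrees of freedom is at most $d+2\sqrt{d\log N}+2\log N$ (Boucheron et al. 2013, Section 2.5). Thus
$$\mathrm E\,\mathrm{tr}H\le d(\delta+N\rho),\qquad\rho=\big(1+\sqrt{2\log N/d}\big)^2.\tag{4}$$

Let $S$ be the upper left $d\times d$ block of $\hat\Sigma$. The hedge $z=(-b,1)$ has $z^\top\Sigma z=0$ and $v(z)=1$. With $\bar z=\mathrm E[z|\mathcal F]$, positive semi-definiteness gives
$$\mathrm E[z^\top\hat\Sigma z\,|\,\mathcal F]=\bar z^\top\hat\Sigma\bar z+\mathrm{tr}(SH^{-1})\ge\mathrm{tr}(SH^{-1}).$$
Applying (1) for each $b$, we obtain
$$\mathrm E\,\mathrm{tr}(SH^{-1})\le\varepsilon.\tag{5}$$

Next apply (1) to $(a,0)$ with $|a|=1$. This gives $\|a^\top(S-I)a\|_2\le\varepsilon$, and in particular $|\mathrm E\,\mathrm{tr}S-d|\le\varepsilon d$. For symmetric $B$, the average of $(a^\top Ba)^2$ over the unit sphere is $(2\,\mathrm{tr}B^2+(\mathrm{tr}B)^2)/(d(d+2))$. Hence $\mathrm E\,\mathrm{tr}(S-I)^2\le\varepsilon^2d(d+2)/2$, and
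$$\mathrm E\,\mathrm{tr}S^2=\mathrm E\,\mathrm{tr}(S-I)^2+2\,\mathrm E\,\mathrm{tr}S-d\le\tfrac12\varepsilon^2d^2+(1+\varepsilon)^2d.\tag{6}$$

Work in an orthonormal eigenbasis of $H$, with eigenvalues $h_i$. The diagonal entries of $S$ are nonnegative, and
$$S_{ii}=(S_{ii}/h_i)^{1/3}\,h_i^{1/3}\,(S_{ii}^2)^{1/3}.$$
Apply Hölder's inequality jointly to the sum over $i$ and the expectation. Since $\sum_iS_{ii}^2\le\mathrm{tr}S^2$, this gives
$$(\mathrm E\,\mathrm{tr}S)^3\le\mathrm E\,\mathrm{tr}(SH^{-1})\cdot\mathrm E\,\mathrm{tr}H\cdot\mathrm E\,\mathrm{tr}S^2.$$
Substituting (4)–(6) and dividing by $d^3$ yields
$$(1-\varepsilon)^3\le(\delta+N\rho)\big(\varepsilon^3/2+\varepsilon(1+\varepsilon)^2/d\big).$$
Letting $\delta\to0$ proves (3). ∎

The bound does not rely on large deltas. The choice $\delta=d$, for which $\mathrm E|b|^2=1$, only adds $d$ to the left side of (3).

### A.3 Proof of Proposition 1

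*Lower bound, first term.* Let the estimator be $\varepsilon$-accurate. We may assume that $\varepsilon\le1/10$. Take $X\sim N(0,s)$ and $Y=(X,0,\dots,0)$, with $s\in\{1,1+10\varepsilon\}$. By (1) and Chebyshev's inequality, comparing $\hat\Sigma_{11}$ with $1+5\varepsilon$ identifies $s$ with error probability at most $4/25$. The Kullback–Leibler divergence between the two laws of $n$ scenarios is $O(n\varepsilon^2)$. Pinsker's inequality gives
$$n\gtrsim\varepsilon^{-2}.\tag{7}$$
This argument applies to every procedure that uses at most $n$ scenarios, whether or not it is PSD.

*Lower bound, second term.* By (7) we may assume that $K\ge1024$. We hide a rank-one signal below the spectral threshold of Baik et al. (2005). Put $s=c_1\min\{1,\sqrt{K/n}\}$ for a small constant $c_1\le1$, and $t=s/m$. Let $X$ be uniform on $[0,1)$, let $\xi\sim N(0,I_K)$, and set
$$r(x)=\sqrt t\,g(x)\,u,\qquad g(x)=\Phi^{-1}\big((Jx+V_{\lfloor Jx\rfloor})\bmod1\big),\qquad J=8n^2.$$
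Here $\Phi$ is the standard normal distribution function. For each unit vector $u$ and each choice of shifts $V_j$, this model lies in $\mathscr G_K$ and has $\Sigma=tuu^\top$. Also $v(z)\le2$ for unit vectors $z$.

Give $u$ and the $V_j$ independent uniform priors. With probability at least $15/16$, the indices $\lfloor JX_i\rfloor$ are distinct. Given such scenarios, the $g(X_i)$ are independent standard normal variables. Given also $u$, the scaled scenario averages $W_i=\sqrt m\,\bar Y_i$ are then independent $N(0,I+suu^\top)$. The deviations within scenarios are independent of these averages and of $u$. The posterior density of $u$ on the sphere is therefore proportional to $\exp(u^\top Gu)$, where
$$G=\frac s{2(1+s)}\Big(\sum_iW_iW_i^\top-nI\Big).$$
By (F2), with probability at least $15/16$,
$$\|G\|_{\rm op}\le s\big(ns+C\sqrt{nK}+CK\big)\le K/8,$$
provided that $c_1$ is small. Let $\mathcal E$ be the event that the indices are distinct and $\|G\|_{\rm op}\le K/8$. It is determined by the data and has probability at least $7/8$.

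On $\mathcal E$, diagonalize $G$ and write $\mathrm E'$ for posterior expectation. By symmetry, $\mathrm E'[uu^\top]$ is diagonal. The function $(u_i\partial_j-u_j\partial_i)(u_iu_je^{u^\top Gu})$ integrates to zero over the sphere, so
$$\mathrm E'[u_i^2-u_j^2]=2(G_{ii}-G_{jj})\,\mathrm E'[u_i^2u_j^2].$$
Summing over $j$ gives $K\,\mathrm E'u_i^2-1\le(K/2)\,\mathrm E'u_i^2$. Hence $\mathrm E'[uu^\top]\preceq(2/K)I$ and $\mathrm E'[u^\top\hat\Sigma u]\le(2/K)\,\mathrm{tr}\hat\Sigma$.

By this bound, (1), and the inequalities of Chebyshev and Markov, each of the following fails on $\mathcal E$ with probability at most $1/16$:
$$u^\top\hat\Sigma u\ge t-8\varepsilon,\qquad u^\top\hat\Sigma u\le(32/K)\,\mathrm{tr}\hat\Sigma,\qquad\mathrm{tr}\hat\Sigma\le16(t+2K\varepsilon).$$
All three thus hold together with positive probability. It follows that $t-8\varepsilon\le512t/K+1024\varepsilon$, so $\varepsilon\gtrsim t$.

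*Upper bound.* Let $S_B$ be the sample covariance of the scenario averages, and let $S_W$ be the pooled covariance within scenarios. They are scaled Wishart matrices with means $M=\Sigma+\Gamma/m$ and $\Gamma$, each with at least $n-1$ degrees of freedom. In the spirit of the modified estimators of Fuller (1987), output $\hat\Sigma=S_B-\theta S_W/m$, where $\theta$ is the largest number in $[0,1]$ that makes this matrix PSD.

Let $\delta_B$ and $\delta_W$ be the relative errors in (F2). Since $M\succeq\Gamma/m$, we have $\theta\ge(1-\delta_B)/(1+\delta_W)$. Thus $1-\theta\le\min\{1,\delta_B+\delta_W\}$, and $\|1-\theta\|_4\lesssim\min\{1,\sqrt{K/n}\}$. Now
$$\hat\Sigma-\Sigma=(S_B-M)-(S_W-\Gamma)/m+(1-\theta)S_W/m.$$
By (F1), the first two terms contribute $O(v(z)/\sqrt n)$ to the left side of (1). By the Cauchy–Schwarz inequality, the last contributes $O(\|1-\theta\|_4\,v(z)/m)$. ∎

### A.4 Proof of Proposition 2

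The budget is $O(n_1+mn_2)=O(\varepsilon^{-2}+K/\varepsilon)$. The vectors $(Y\pm Y')/2$ have covariances $\Sigma+\Gamma/2$ and $\Gamma/2$, both at most $T$. Hence $\mathrm EA=\mathrm ES=M$.

By (F2), for large $c_0$ the pilot satisfies
$$T/2\preceq\hat T\preceq2T,\qquad M/2\preceq\hat M\preceq2M$$
with probability at least $1-4e^{-k}$. Condition on such a pilot and use its coordinates. Then $T\preceq2I$ and $\Lambda/2\preceq M\preceq2\Lambda$.

For a vector $x$, write $xx^\top=B_1+B_2$, where $B_1$ keeps the entries with $\lambda_i\lambda_j\ge n_2/n_1$. Then
$$x^\top(\tilde M-M)x=\mathrm{tr}((A-M)B_1)+\mathrm{tr}((S-M)B_2).$$
The choice of threshold gives
$$s(x)^2:=\frac{\|B_1\|_F^2}{n_1}+\frac{\|\Lambda^{1/2}B_2\Lambda^{1/2}\|_F^2}{n_2}=\sum_{i,j}x_i^2x_j^2\min\Big\{\frac1{n_1},\frac{\lambda_i\lambda_j}{n_2}\Big\}\le\min\Big\{\frac{|x|^4}{n_1},\frac{(x^\top\Lambda x)^2}{n_2}\Big\}.\tag{8}$$
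Apply (F1) to $S_+$, $S_-$ and $S$. The error $x^\top(\tilde M-M)x$ has second moment $O(s(x)^2)$. Taking $t=4k$, its absolute value is at most $Cs(x)\sqrt k$ with probability at least $1-6e^{-4k}$.

The second bound in (8) yields positivity. Use it together with (F3), applied to $\Lambda^{-1/2}(\tilde M-M)\Lambda^{-1/2}$. For large $c_0$, we get $-\Lambda/4\preceq\tilde M-M\preceq\Lambda/4$ except with probability $6\cdot9^Ke^{-4k}\le6e^{-k}$. In that case $0\preceq\tilde M\preceq3\Lambda$, and the procedure outputs $\tilde M$.

The first bound in (8) yields accuracy. A portfolio $z$ is represented in the pilot coordinates by a vector $x$ with $|x|^2=z^\top\hat Tz\le2v(z)$. The good event therefore contributes $O(v(z)/\sqrt{n_1})=O(\varepsilon v(z))$ to $\|z^\top(\hat\Sigma-M)z\|_2$.

The exceptional events have total probability at most $10e^{-k}$. On them, as always, $|z^\top(\hat\Sigma-M)z|\le3z^\top\hat Mz+z^\top Mz$, and this bound has $L^4$ norm $O(v(z))$. They contribute $O(e^{-k/4}v(z))=O(\varepsilon v(z))$. Finally, $0\le z^\top(M-\Sigma)z\le\varepsilon v(z)$. ∎

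### A.5 Proof of Proposition 3

*Budget.* For $\ell<L$ we have $n_\ell\ge4$ and $\frac34n_\ell\le n_{\ell+1}\le\frac67n_\ell$. This gives the bound on $L$, and also $\sum_{\ell<L}1/n_\ell\le7/4$.

The pairs are consecutive in order of weight. Thinning therefore changes $W$ by at most the largest paired weight, which is at most $4W/n_\ell$. Hence $W\le e^7$ throughout. A reading costs at most $p_\ell W+n_\ell$, so the total cost is always $O(L^2K/\varepsilon+n_0)$.

*Noise in a reading.* Fix $z$. Until the last paragraph of the proof, condition on the initial scenarios. Put
$$\omega=\max_i\mathrm E[(z^\top\xi)^4|X_i]^{1/2},\qquad\eta_\ell=\omega/p_\ell.$$
The sequence $\eta_\ell$ is nondecreasing. Consider one round, and omit the subscript $\ell$.

If independent centered variables have fourth moments at most $\kappa^2$, then any combination of them with a unit coefficient vector has fourth moment at most $3\kappa^2$. Given the past, a reading applied to $z$ equals $Rz+\beta$, where the coordinates of $\beta$ are independent and centered. They satisfy $\mathrm E\beta_i^2\le\eta$ and $\mathrm E\beta_i^4\le3\eta^2$. Consequently,
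$$\big\||P\beta|^2\big\|_2\le3\eta\operatorname{rank}P$$
for every orthogonal projection $P$ determined by the past.

We track the quantity $\Psi=z^\top Qz+|Rz|^2$.

*Regression.* Write $y=Rz$, $Az=y+\alpha$ and $Bz=y+\beta$. Then $Fz=P(y+\beta)$. Since $(I-P)A=0$, the new residual is
$$y'=y-Fz=(I-P)y-P\beta=-(I-P)\alpha-P\beta.$$
Thus $\||y'|^2\|_2\le6n\eta$, whatever the size of $y$. The change in $\Psi$ is
$$\Delta=|Fz|^2+|y'|^2-|y|^2=2\langle Py,\beta\rangle+2|P\beta|^2.$$
The projection $P$ has rank at most $K$ and is determined before $\beta$ is drawn. Therefore
$$\|\Delta\|_2\le2\big(\eta\,\mathrm E|y|^2\big)^{1/2}+6K\eta.$$

*Thinning.* Write $Dz=y'+\zeta$, where $\zeta$ is the noise of this reading. The change in $\Psi$ is
$$\Delta'=\sum_is_i(y_i')^2=\sum_is_i(Dz)_i^2-\sum_is_i(2y_i'\zeta_i+\zeta_i^2).$$
Condition on everything that precedes the signs. Applying (GS) to each of the two components of the $g_j$ gives
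$$\mathrm E\Big(\sum_is_ia_i\Big)^2\lesssim|a|^2,\qquad\mathrm E\Big(\sum_is_i(u_i^\top h)^2\Big)^2\lesssim\frac{K^2}{n^2}|h|^4$$
for all vectors $a$ and $h$. Since $Dz$ lies in the column space of $D$, we have $(Dz)_i=u_i^\top h$ for some $h$ with $|h|=|Dz|$. It follows that
$$\mathrm E(\Delta')^2\lesssim\frac{K^2}{n^2}\mathrm E|Dz|^4+\eta\,\mathrm E|y'|^2+n\eta^2\lesssim(K^2+n)\eta^2.$$

*Summation.* Let $y_\ell$ be the value of $Rz$ after $\ell$ rounds. Thinning at most doubles each weight, so
$$\big\||y_\ell|^2\big\|_2\le12n_{\ell-1}\eta_{\ell-1}\le16n_\ell\eta_\ell\qquad(1\le\ell\le L).$$
Round $\ell\ge1$ therefore changes $\Psi$ by $O((K+\sqrt{n_\ell})\eta_\ell)$ in $L^2$. Round $0$ has the additional term $2\sqrt{\eta_0}\,|y_0|\lesssim\varepsilon(\omega+|y_0|^2)$, because $p_0\ge n_0$. The final residual satisfies $\||y_L|^2\|_2\lesssim K\eta_L\le\varepsilon\omega$. Moreover,
$$\sum_{\ell<L}\frac{K+\sqrt{n_\ell}}{p_\ell}\le\varepsilon+n_0^{-3/4}\sum_{\ell<L}n_\ell^{1/4}\lesssim\varepsilon.$$
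Since $\Psi$ starts at $|y_0|^2$, the conditional $L^2$ norm of $z^\top Qz-|y_0|^2$ is $O(\varepsilon(\omega+|y_0|^2))$.

Now remove the conditioning. The variable $|y_0|^2$ is the average of $n_0$ independent copies of $(z^\top r(X))^2$, whose mean is $z^\top\Sigma z$. Hence
$$\|z^\top(Q-\Sigma)z\|_2\lesssim\varepsilon\big(\|z^\top r(X)\|_4^2+\|\omega\|_2\big).$$
On $\mathscr P_K$ the right side is $O(\varepsilon v(z))$. In general, bounding a maximum by a sum and using Jensen's inequality gives $\|\omega\|_2\le n_0^{2/q}\|z^\top\xi\|_q^2$, which proves the last claim. ∎

### A.6 Proof of Theorem 2

*Lower bounds in (a) and (c).* Since $\mathscr G_K\subset\mathscr P_K$, it suffices to consider $N=N_+(\varepsilon,\mathscr G_K)$. By (7), $N\gtrsim\varepsilon^{-2}$, which settles the case $K\le1/\varepsilon$. There is also nothing to prove if $N>\varepsilon^{-3}$. In the remaining case, $d=K-1\ge1/(2\varepsilon)$ and $\log N\le3\log(1/\varepsilon)$, so $(\log N)/d$ is bounded. Theorem 1 then gives $N\gtrsim\min\{\varepsilon^{-3},K/\varepsilon\}$.

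*Upper bounds in (a) and (c).* If $K\le\varepsilon^{-2}$, apply Propositions 2 and 3 with $\varepsilon/C$ in place of $\varepsilon$. Otherwise use the standard nested estimator, whose budget is $O(\varepsilon^{-3})$.

*Part (b).* Use the standard nested estimator with
$$n=\lceil2\varepsilon^{-2}\rceil+1,\qquad m=\lceil1/\varepsilon\rceil+1,\qquad N=nm=(2+o(1))\varepsilon^{-3}.\tag{9}$$
In a Gaussian model, put $a=z^\top\Sigma z$ and $a'=z^\top\Gamma z$. The estimate of $a$ is distributed as $(a+a'/m)\chi^2_{n-1}/(n-1)$. Its root mean squared error is at most
$$a'/m+\varepsilon(a+a'/m)\le\varepsilon(a+a')=\varepsilon v(z).$$
Thus $N_+(\varepsilon,\mathscr G_K)\le(2+o(1))\varepsilon^{-3}$. When $K\varepsilon^2\to\infty$, this implies that $(\log N_+)/d\to0$. The right side of (3) is then $(2+o(1))\varepsilon^{-3}$, which gives the matching lower bound. ∎
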